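\documentclass[onecolumn, 11pt, letterpaper]{article}

\usepackage[linesnumbered,ruled,noend,nosemicolon]{algorithm2e}
\usepackage{amsmath}\allowdisplaybreaks
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin = 1in]{geometry}
\usepackage{hyperref}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Deterministic $(1/2-\epsilon)$-Approximation over Two Matroids for Symmetric Submodular Functions with Diminishing Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
MAX-CUT on graphs and hypergraphs is the basic example of symmetric submodular maximization. Under one matroid constraint, pipage rounding gives a $1/2$ ratio for graph cuts. Under two matroid constraints there is no lossless rounding, and the best ratio we know of is $1/3-\epsilon$. We give a deterministic $(1/2-\epsilon)$-approximation for two matroids, and for $b$-matchings, with $n^{O(1/\epsilon)}$ queries. It applies to every non-negative function $f(S)=r(S)+r(\bar S)$ in which $r$ is submodular and second-order supermodular. This class strictly contains the hypergraph cut functions, but it does not contain all symmetric submodular functions. The algorithm needs only a value oracle for $f$. It also gives $3/4-\epsilon$ for maximum vertex coverage over two matroids, improving on $2/3-\epsilon$. Assuming the Unique Games Conjecture, the ratios $1/2$ and $3/4$ are optimal even for one matroid, so for these problems a second matroid does not change the approximation threshold. The method is a local search with element prices. The prices are learned by gradient descent and cancel, on average, the loss caused by non-monotonicity.
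\end{abstract}

\section{Introduction}

A set function is submodular if an element adds less value to a larger set. Over one matroid, the maximization of such functions is now well understood. The optimal ratio is $1-e^{-1}$ for monotone functions \cite{CCPV11}, and it is a constant $\chi\in[0.464,0.471]$ for general non-negative functions \cite{CGLSZ26}. Both results rely on the fact that a fractional point of a matroid polytope can be rounded without loss.

This fact fails for the intersection of two matroids, already for bipartite matchings. The main tool there is the local search of Lee, Sviridenko and Vondr\'ak \cite{LSV10}. Up to an arbitrarily small error, it returns a set $S$ with
\begin{equation}
\label{eq: intro}
2f(S)\geq f(S\cup O)+f(S\cap O)
\end{equation}
for every feasible set $O$. For monotone $f$, the ratio $1/2-\epsilon$ follows.

A function is symmetric if it takes the same value on a set and on its complement. Wan, Zhang, Sun and Zhang \cite{WZSZ24} showed that symmetry lets simple deterministic algorithms, designed for monotone objectives, work without monotonicity. Their tool, following Feldman \cite{Feldman17}, is the bound $f(S\cup O)\geq f(O)-f(S)$ for sets $S$ that have no better subset. The term $-f(S)$ is costly. It leads to the ratio $1/3-\epsilon$ for one matroid in \cite{LMNS09,WZSZ24}, and together with \eqref{eq: intro} it gives $1/3-\epsilon$ for two. We know of no better published ratio for two matroids, even for the cut function of a graph.

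We show that this cost can be removed completely for a large class of symmetric functions. The class includes all cut functions of graphs and hypergraphs, which are the motivating examples of \cite{WZSZ24}.

\subsection{Our Contributions}

We say that a non-negative function $f$ has \emph{diminishing interactions}, or is a \emph{DI function}, if $f(S)=r(S)+r(\bar S)$ for a submodular function $r$ whose third differences are non-negative (Definition \ref{def: DI}). Our algorithm only queries $f$. It does not know $r$, and if $f$ comes from a hypergraph, the hypergraph may be unknown and may have exponentially many hyperedges. Our results are as follows.
\begin{enumerate}
\item For DI functions over two matroids, we give a deterministic $(1/2-\epsilon)$-approximation with $n^{O(1/\epsilon)}$ queries (Theorem \ref{thm: matroids}). For every fixed number $k\geq2$ of matroids the ratio is $1/k-\epsilon$, the same as in \cite{LSV10} for monotone functions. For one matroid the ratio is $1/2-\epsilon$, with $O(n^8/\epsilon^5)$ queries.
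\item The guarantee survives the addition of a monotone submodular function to the objective, and over two matroids a non-negative linear term is retained almost in full (Theorem \ref{thm: main}). This gives $3/4-\epsilon$ for maximum vertex coverage over two matroids (Corollary \ref{cor: cover}). The ratios $1/2-\epsilon$ and $3/4-\epsilon$ also hold over $b$-matchings in general graphs (Theorem \ref{thm: matching}).
\item To show that the ratios for two matroids are the right ones, we include a short reduction from Unique Games. Assuming the Unique Games Conjecture, it is NP-hard to beat $1/2$ for graph cuts, or $3/4$ for vertex coverage, by a constant, even under one matroid (Theorem \ref{thm: hard}). We do not claim optimality for matchings.
\end{enumerate}
Table \ref{tab: main} compares these results with earlier ones. We do not obtain $1/2$ for all symmetric submodular functions. Section \ref{sec: examples} gives a function on four elements for which our key inequality fails.

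The idea is to replace the loss $-f(S)$ by a term that is linear in the unknown optimum. For each set $T$ we compute a vector $w_T$ with
\[ f(T\cup O)+f(T\cap O)\geq f(O)+w_T(O)\qquad\text{for all }O. \]
This vector is non-negative on $T$, non-positive outside $T$, and sums to zero. So if $y$ is a fractional guess for $O$ and $T$ is a level set of $y$, then $\ip{w_T}{y}\geq0$, and there is no loss against the guess. We use element prices to steer the average of many local optima towards a vector with the same level sets as $y$. All remaining errors are linear in $\one_O-y$, and gradient descent on $y$ averages them away. No fractional point is ever rounded.

\begin{table}[tb]
\centering
\begin{tabular}{cccc}
\hline
Constraint & Function & Ratio & Type\\ \hline\hline
One matroid & Symmetric & $1/3-\epsilon$ \cite{LMNS09,WZSZ24} & Det\\
One matroid & Symmetric & $0.432$ \cite{Feldman17} & Rand\\
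One matroid & Non-monotone & $\chi-\epsilon$ \cite{CGLSZ26} & Det\\
One matroid & Graph cut & $1/2$ \cite{MPV25} & Det\\
One matroid & DI & $1/2-\epsilon$ (Thm.~\ref{thm: matroids}) & Det\\ \hline\hline
Two matroids & Monotone & $1/2-\epsilon$ \cite{LSV10} & Det\\
Two matroids & Symmetric & $1/3-\epsilon$ (from \cite{LMNS09,LSV10}) & Det\\
Two matroids & DI & $1/2-\epsilon$ (Thm.~\ref{thm: matroids}) & Det\\ \hline
Two matroids & Vertex coverage & $2/3-\epsilon$ \cite{HS23} & Det\\
Two matroids & Vertex coverage & $3/4-\epsilon$ (Cor.~\ref{cor: cover}) & Det\\ \hline\hline
$b$-Matching & DI & $1/2-\epsilon$ (Thm.~\ref{thm: matching}) & Det\\ \hline
\end{tabular}
\caption{Earlier and new ratios of deterministic (Det) and randomized (Rand) algorithms. The DI class includes all hypergraph cut functions.}
\label{tab: main}
\end{table}

\subsection{Related Work}

Without constraints, $1/2$ is the optimal ratio for symmetric submodular functions in the value oracle model \cite{FMV11}. Lee et al.~\cite{LMNS09} obtained $1/(k+2)-\epsilon$ for such functions under $k$ matroids. For explicitly given cut functions, Ageev and Sviridenko \cite{AS04} introduced pipage rounding under cardinality constraints. Makarychev, Pittu and Vakilian \cite{MPV25} extended the ratio $1/2$ to graph cuts over matroid bases, and Du \cite{Du26} treated explicit hypergraph splitting functions under one matroid. With two matroids, the linear program used for graph cuts has an integrality gap worse than $1/2$ (Section \ref{sec: examples}).

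For several matroids, the exchange inequality that we use is due to Lee, Sviridenko and Vondr\'ak \cite{LSV10}. Feldman et al.~\cite{FNSW11} developed its analogue for exchange systems such as matchings. Feldman and Ward \cite{FW26} beat the ratio $1/k$ when $k$ is large, and Chekuri et al.~\cite{CRSVZ26} studied common bases of two matroids. Huang and Sellier \cite{HS23} obtained $2/3-\epsilon$ for vertex coverage over two matroids by local search.

Several of our tools come from other work. Second-order supermodularity was studied by Korula, Mirrokni and Zadimoghaddam \cite{KMZ18}, and Iyer et al.~\cite{IKBA21} observed that it makes submodular mutual information submodular in each argument. Comparing with the optimum up to a linear term, and removing that term by online gradient descent \cite{Zinkevich03}, is the approach of \cite{PA24,AD26,CGLSZ26} over convex sets. Sviridenko, Vondr\'ak and Ward \cite{SVW17} proved guarantees that retain a linear term over one matroid. What we add is Lemma \ref{lem: flow} and the use of prices to apply it to integral local optima.

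\subsection{Paper Structure}

Section \ref{sec: pre} defines the function class and proves the key inequality. Section \ref{sec: matroids} gives the algorithm and its consequences for matroids. Section \ref{sec: matching} treats matchings, Section \ref{sec: hard} proves the hardness result, and Section \ref{sec: conclusion} lists open problems.

\section{Preliminaries}
\label{sec: pre}

The ground set $N$ has $n$ elements and a fixed linear order. For $S\subseteq N$, let $\bar S=N\setminus S$, let $\one_S$ be the characteristic vector of $S$, and let $S_{<u}$ and $S_{>u}$ be the sets of elements of $S$ before and after $u$. We write $f(u\mid S)=f(S+u)-f(S)$. A vector $a\in\R^N$ is identified with the linear set function $a(S)=\sum_{u\in S}a_u$.

For a set function $r$ and disjoint sets $A,B,C$, the \emph{interaction} of $B$ and $C$ given $A$ is
\[ I_r(B;C\mid A)=r(A\cup B)+r(A\cup C)-r(A)-r(A\cup B\cup C). \]
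It is symmetric in $B$ and $C$, and it satisfies the chain rule
\[ I_r(B\cup B';C\mid A)=I_r(B;C\mid A)+I_r(B';C\mid A\cup B). \]
The function $r$ is \emph{submodular} if $I_r(u;v\mid A)\geq0$ for all distinct $u,v\notin A$. It is \emph{second-order supermodular} if $I_r(u;v\mid A)$ is non-increasing in $A$. If $r$ has both properties, the chain rule shows that $I_r(B;C\mid A)$ is non-negative, non-decreasing in $B$ and $C$, and non-increasing in $A$.

\begin{definition}
\label{def: DI}
A function $f:2^N\to\R_+$ has \emph{diminishing interactions} if $f(S)=r(S)+r(\bar S)$ for some submodular and second-order supermodular function $r:2^N\to\R$.
\end{definition}

DI functions are symmetric and submodular, and they are closed under non-negative combinations. Here are two families of examples.
\begin{itemize}
\item For a hyperedge $e$, let $r(S)=[S\cap e\neq\emptyset]-1/2$, where brackets denote an indicator. Then $f$ is the cut function of $e$, and $I_r(u;v\mid A)=[u,v\in e]\cdot[A\cap e=\emptyset]$. Thus every weighted hypergraph cut function is DI.
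\item Let $a\in\R_+^N$, and let $\varphi$ be continuous on $[0,\infty)$ with a non-increasing and convex derivative on $(0,\infty)$. Then $\varphi(a(S))+\varphi(a(\bar S))-\varphi(a(N))-\varphi(0)$ is DI. Examples of such $\varphi$ are $\sqrt t$, $-t\ln t$ and $-\max\{3-t,0\}^2$.
\end{itemize}
The last example, with $n=8$ and $a=\one_N$, is not a hypergraph cut function. Indeed, $I_f(u;v\mid A)$ equals $2,2,1$ for $|A|=0,1,2$. In a hypergraph, equality of the first two values excludes hyperedges of size at least four, and then $I_f(u;v\mid A)$ does not depend on $A$.

A constraint is a non-empty family $\cI\subseteq2^N$ that is closed under taking subsets. Functions are given by value oracles and $\cI$ by a membership oracle. We count both kinds of queries. We consider two types of constraints.
\begin{itemize}
\item \emph{Matroid intersection.} $\cI$ consists of the sets that are independent in each of $k$ matroids on $N$.
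\item \emph{$b$-Matching.} $N$ is the edge set of a graph whose vertices $t$ have capacities $b_t$. A set is in $\cI$ if it has at most $b_t$ edges at every vertex $t$.
\end{itemize}
In \emph{maximum vertex coverage}, $N$ is the vertex set of a graph with non-negative edge weights, and the value of $S$ is the weight of the edges with an endpoint in $S$.

\subsection{Properties of Functions with Diminishing Interactions}

For a symmetric submodular function $f$ and a set $T\subseteq N$, define $w_T\in\R^N$ by
\[
w_T(u)=\begin{cases}
\frac12\big(f(u\mid T_{<u})+f(u\mid T_{>u})\big), & u\in T,\\[2pt]
-\frac12\big(f(u\mid \bar T_{<u})+f(u\mid \bar T_{>u})\big), & u\notin T.
\end{cases}
\]
It can be computed with $O(n)$ queries. For a graph cut function, $w_T$ is the Laplacian applied to $\one_T$.

We have $w_{\bar T}=-w_T$. Telescoping gives $w_T(T)=f(T)-f(\emptyset)$, so $w_T(N)=0$ by symmetry. Moreover, $f(u\mid N-u)=-f(u\mid\emptyset)$. For non-negative $f$, submodularity therefore gives
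\begin{equation}
\label{eq: marginals}
|f(u\mid X)|\leq f(\{u\})\ \text{ for all }X\subseteq N-u,\qquad\text{and}\qquad |w_T(u)|\leq f(\{u\}).
\end{equation}
The next lemma takes the place of the bound $f(S\cup O)\geq f(O)-f(S)$.

\begin{lemma}
\label{lem: flow}
Let $f$ be a DI function and $T\subseteq N$. Then $w_T$ is non-negative on $T$ and non-positive on $\bar T$. For every $O\subseteq N$,
\[ f(T\cup O)+f(T\cap O)\geq f(O)+w_T(O). \]
\end{lemma}

\begin{proof}
Let $r$ be as in Definition \ref{def: DI}. Then $f(u\mid X)=r(u\mid X)-r(u\mid \bar X-u)$ for $u\notin X$. For $u\in T$, apply this with $X=T_{<u}$ and $X=T_{>u}$ and regroup the four terms. This gives
\begin{equation}
\label{eq: w}
w_T(u)=\tfrac12\big(I_r(u;\bar T\mid T_{<u})+I_r(u;\bar T\mid T_{>u})\big)\geq0.
\end{equation}
The sign on $\bar T$ follows from $w_{\bar T}=-w_T$.

Partition $N$ into $A=T\cap O$, $B=T\setminus O$, $C=O\setminus T$ and $D=\bar T\cap\bar O$. Expanding $f$ in terms of $r$,
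\begin{equation}
\label{eq: four}
f(T)+f(O)-f(T\cup O)-f(T\cap O)=I_r(B;C\mid A)+I_r(B;C\mid D).
\end{equation}
Since $C\subseteq\bar T$ and $T_{<u}\subseteq A\cup B_{<u}$, we have
\[ I_r(B;C\mid A)\leq I_r(B;\bar T\mid A)=\sum_{u\in B}I_r(u;\bar T\mid A\cup B_{<u})\leq\sum_{u\in B}I_r(u;\bar T\mid T_{<u}). \]
The same argument in the reverse order gives this bound with $T_{>u}$ in place of $T_{<u}$. By \eqref{eq: w}, the average of the two bounds is $I_r(B;C\mid A)\leq w_T(B)$. Replacing $(T,O)$ by $(\bar T,\bar O)$ gives $I_r(C;B\mid D)\leq w_{\bar T}(C)=-w_T(C)$.

Substitute both bounds in \eqref{eq: four} and use $f(T)\geq w_T(T)$. We obtain
\[ f(T\cup O)+f(T\cap O)\geq f(O)+w_T(T)-w_T(B)+w_T(C)=f(O)+w_T(O). \qedhere \]
\end{proof}

For $z\in[0,1]^N$, define
\[ T_\theta(z)=\{u:z_u>\theta\}\qquad\text{and}\qquad \ell(z)=\int_0^1w_{T_\theta(z)}\,d\theta. \]
There are at most $n+1$ level sets, so $\ell(z)$ takes $O(n^2)$ queries. For a set $O$, let
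\[ H_O(S)=f(S\cup O)+f(S\cap O). \]

\begin{corollary}
\label{cor: level}
Let $f$ be a DI function. Let $y,z\in[0,1]^N$ be such that $z_u>z_v$ implies $y_u\geq y_v$. Then, for every $O\subseteq N$,
\[ \int_0^1H_O(T_\theta(z))\,d\theta\geq f(O)+\ip{\ell(z)}{\one_O-y}. \]
\end{corollary}

\begin{proof}
Let $T=T_\theta(z)$. There is a number $\beta$ such that $y\geq\beta$ on $T$ and $y\leq\beta$ on $\bar T$. Since $w_T(N)=0$, the signs of $w_T$ give $\ip{w_T}{y}=\ip{w_T}{y-\beta\one_N}\geq0$. By Lemma \ref{lem: flow}, $H_O(T)\geq f(O)+\ip{w_T}{\one_O-y}$. Now integrate over $\theta$.
\end{proof}

\subsection{Local Search and Gradient Descent}

We use the constraint only through the following property.

\begin{definition}
Let $\kappa\geq1$ be rational and let $q$ be a positive integer. A constraint $\cI$ is \emph{$(\kappa,q)$-local} if the following holds for every submodular $g:2^N\to\R$. If $S\in\cI$ satisfies $g(S')\leq g(S)$ for all $S'\in\cI$ with $|S\triangle S'|\leq q$, then
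\[ (1+\kappa)\,g(S)\geq g(S\cup O)+\kappa\, g(S\cap O)\qquad\text{for all }O\in\cI. \]
\end{definition}

\begin{lemma}[\cite{LMNS09,LSV10}]
\label{lem: exchange}
A matroid constraint is $(1,2)$-local. For integers $k\geq2$ and $p\geq1$, the intersection of $k$ matroids is $(k-1+1/p,\ 2(k+1)p)$-local.
\end{lemma}

These are the local search lemmas of the two papers, the second being Lemma 3.1 of \cite{LSV10}. Those papers consider non-negative functions. This is no restriction, because adding a constant to $g$ changes neither the hypothesis nor the conclusion.

For $\tau>0$, the procedure $\textsc{Local-Search}(g,\tau)$ starts from $S=\emptyset$. As long as some $S'\in\cI$ has $|S\triangle S'|\leq q$ and $g(S')>g(S)+\tau$, it moves to the first such set. It then returns $S$.

\begin{lemma}
\label{lem: search}
Let $\cI$ be $(\kappa,q)$-local and let $g$ be submodular. The set $S=\textsc{Local-Search}(g,\tau)$ satisfies
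\[ g(S\cup O)+\kappa\,g(S\cap O)-(1+\kappa)\,g(S)\leq\kappa n\tau\qquad\text{for all }O\in\cI. \]
\end{lemma}

\begin{proof}
The function $X\mapsto g(X)-\tau|X\triangle S|$ is submodular, and $S$ is an exact local optimum of it. Applying the definition to this function bounds the left side by $\tau(|O\setminus S|+\kappa|S\setminus O|)\leq\kappa n\tau$.
\end{proof}

We also need the regret bound for gradient descent. Let $\mathrm{proj}_Q$ denote Euclidean projection onto a box $Q$.

\begin{lemma}[\cite{Zinkevich03}]
\label{lem: regret}
Let $Q\subseteq[-D,D]^N$ be a box containing $0$, let $L$ be a positive integer, and let $d^1,\ldots,d^{L^2}\in[-G,G]^N$. Set $x^1=0$ and $x^{t+1}=\mathrm{proj}_Q(x^t-\frac{D}{GL}d^t)$. Then, for every $x\in Q$,
\[ \frac1{L^2}\sum_{t=1}^{L^2}\ip{d^t}{x^t-x}\leq\frac{nDG}{L}. \]
\end{lemma}

\begin{proof}
Let $\eta=D/(GL)$. Sum the inequalities $\|x^{t+1}-x\|^2\leq\|x^t-x\|^2-2\eta\ip{d^t}{x^t-x}+\eta^2nG^2$ over $t$, and use $\|x\|^2\leq nD^2$.
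\end{proof}

\section{Matroid Intersection Constraints}
\label{sec: matroids}

Section \ref{sec: algorithm} gives an algorithm for every $(\kappa,q)$-local constraint. Section \ref{sec: ratios} applies it to matroids. Section \ref{sec: examples} shows by example the limits of the rounding approach and of our own.

\subsection{The Priced Local Search Algorithm}
\label{sec: algorithm}

We consider an objective $\Phi=f+h+c$, whose three terms are given separately. Here $f$ is a DI function, $h$ is non-negative, monotone and submodular, and $c\in\R_+^N$. The main case is $h=c=0$.

Let $\OPT=\max_{S\in\cI}\Phi(S)$ and $M=\max\{\Phi(S):S\in\cI,\ |S|\leq1\}$, so $M\leq\OPT$. If $M=0$, then $\OPT=0$ by submodularity. We therefore assume $M>0$. Every feasible set is contained in $N_0=\{u:\{u\}\in\cI\}$. Let $Y\subseteq[0,1]^N$ and $P\subseteq[-M,M]^N$ be the boxes of all vectors in these cubes that vanish outside $N_0$.

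Algorithm \ref{alg: main} has two loops. The outer loop maintains a guess $y\in Y$ for the optimum and derives a target vector $z$ from it. When $\kappa=1$, the target is $y$ itself. The inner loop runs local search many times. It raises the price of each selected element and lowers the prices of the others, at rates determined by $z$.

\begin{algorithm}[tb]
\KwIn{functions $f,h,c$, a $(\kappa,q)$-local constraint $\cI$, and $\epsilon\in(0,1)$.}
$L\gets\lceil3n/\epsilon\rceil$, $\tau\gets M/L$, $y\gets0$.

\For{$t=1$ to $L^2$}{
For all $u$, set $a_u\gets\kappa-(\kappa-1)y_u$ and $z_u\gets y_u/a_u$.

$\pi^1\gets0$.

\For{$i=1$ to $L^2$}{
For all $u$, set $\lambda^i_u\gets\pi^i_u/a_u$.

$S_i\gets\textsc{Local-Search}\big(f+h+(1+1/\kappa)c-\lambda^i,\ \tau\big)$.

For all $u$, set $\mu^i_u\gets\kappa\lambda^i_u$ if $u\in S_i$, and $\mu^i_u\gets\lambda^i_u$ otherwise.

$\pi^{i+1}\gets\mathrm{proj}_P\big(\pi^i+\tau(\one_{S_i}-z)\big)$.
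}
$d\gets\ell(z)-L^{-2}\sum_i\mu^i$.

Set $d_u\gets0$ for $u\notin N_0$, and round every $d_u$ towards zero to a multiple of $\tau$.

$y\gets\mathrm{proj}_Y\big(y-d/((1+\kappa)ML)\big)$.
}
\Return the set of largest $\Phi$-value among all outputs of \textsc{Local-Search}.
\caption{\textsc{Priced-Local-Search}}
\label{alg: main}
\end{algorithm}

We first analyze a single outer round. Fix $O\in\cI$, and let $y$ be the guess at the start of the round. We write $\E_i$ for the average over $i=1,\ldots,L^2$. Note that $a_u\in[1,\kappa]$, and that $z_u\in[0,1]$ is an increasing function of $y_u$. In particular $z\in Y$, and the pair $y,z$ satisfies the hypothesis of Corollary \ref{cor: level}.

The first lemma transfers that corollary from the level sets of $z$ to the local optima.

\begin{lemma}
\label{lem: inner}
$\E_i\big[H_O(S_i)+\ip{\pi^i}{\one_{S_i}-z}\big]\geq f(O)+\ip{\ell(z)}{\one_O-y}-n\tau$.
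\end{lemma}

\begin{proof}
Sort $N_0$ by non-increasing $z_u$. For $u\in N_0$, let $\beta_u$ be the marginal value of $u$ in $H_O$ with respect to its predecessors in this order. Set $\beta_u=0$ outside $N_0$. Since $H_O$ is submodular,
\[ H_O(S)\geq H_O(\emptyset)+\beta(S)\qquad\text{for all }S\subseteq N_0, \]
with equality for prefixes of the order. Every $T_\theta(z)$ is a prefix, so $\int_0^1H_O(T_\theta(z))\,d\theta=H_O(\emptyset)+\ip{\beta}{z}$. By Corollary \ref{cor: level},
\begin{equation}
\label{eq: greedy}
H_O(S_i)\geq f(O)+\ip{\ell(z)}{\one_O-y}+\ip{\beta}{\one_{S_i}-z}.
\end{equation}

Adding an element to $S$ changes only one of $S\cup O$ and $S\cap O$. Hence $\beta_u$ is a marginal value of $u$ in $f$ for each $u\in N_0$, and \eqref{eq: marginals} gives $-\beta\in P$. Apply Lemma \ref{lem: regret} to the sequence $\pi^i$, with $d^i=z-\one_{S_i}$, $D=M$, $G=1$ and comparison point $-\beta$. It gives
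\[ \E_i\ip{\pi^i+\beta}{\one_{S_i}-z}\geq-n\tau. \]
Adding this to the average of \eqref{eq: greedy} proves the lemma.
\end{proof}

Let $V(O)=f(O)+h(O)+(1+1/\kappa)\,c(O)$.

\begin{lemma}
\label{lem: round}
In every outer round, the rounded vector $d$ satisfies $\|d\|_\infty\leq(1+\kappa)M$ and
\[ (1+\kappa)\,\E_i\,\Phi(S_i)\geq V(O)+\ip{d}{\one_O-y}-(2+\kappa)n\tau. \]
\end{lemma}

\begin{proof}
For $u\in N_0$, we have $|\ell(z)_u|\leq M$ by \eqref{eq: marginals}, and $|\mu^i_u|\leq\kappa M$. This proves the first claim.

Fix $i$ and let $S=S_i$. For a set function $g$, define
\[ \Delta(g)=g(S\cup O)+\kappa\,g(S\cap O)-(1+\kappa)\,g(S). \]
This expression is linear in $g$. Since $\kappa\geq1$, all three terms of $\Phi$ are non-negative, and $h$ is monotone,
\begin{align*}
\Delta(f)&\geq H_O(S)-(1+\kappa)f(S),\\
\Delta(h)&\geq h(O)-(1+\kappa)h(S),\\
\Delta(c)&=c(O\setminus S)-\kappa\,c(S\setminus O)\geq c(O)-\kappa\,c(S).
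\end{align*}
For the prices, write $s=\one_S$ and $o=\one_O$. The following identity holds for every $u$:
\[ \kappa s_u(1-o_u)-(1-s_u)o_u=a_u(s_u-z_u)-\big(1+(\kappa-1)s_u\big)(o_u-y_u). \]
Indeed, both sides equal $\kappa s_u-(1+(\kappa-1)s_u)o_u$. Multiplying by $\lambda^i_u$ and summing over $u$ gives
\[ \Delta(-\lambda^i)=\ip{\pi^i}{\one_S-z}-\ip{\mu^i}{\one_O-y}. \]

By Lemma \ref{lem: search}, $\Delta(f)+\Delta(h)+(1+1/\kappa)\Delta(c)+\Delta(-\lambda^i)\leq\kappa n\tau$. Therefore
\[ (1+\kappa)\Phi(S_i)\geq H_O(S_i)+\ip{\pi^i}{\one_{S_i}-z}+h(O)+(1+1/\kappa)c(O)-\ip{\mu^i}{\one_O-y}-\kappa n\tau. \]
Averaging over $i$ and applying Lemma \ref{lem: inner}, we obtain
\[ (1+\kappa)\,\E_i\,\Phi(S_i)\geq V(O)+\ip{\ell(z)-\E_i\,\mu^i}{\one_O-y}-(1+\kappa)n\tau. \]
The vector $\one_O-y$ vanishes outside $N_0$ and has entries in $[-1,1]$. So replacing $\ell(z)-\E_i\,\mu^i$ by $d$ changes the inner product by at most $n\tau$.
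\end{proof}

\begin{theorem}
\label{thm: main}
Let $\cI$ be $(\kappa,q)$-local. Let $\Phi=f+h+c$, where $f$ is DI, $h$ is non-negative, monotone and submodular, and $c\in\R^N_+$. Algorithm \ref{alg: main} is deterministic, uses $O(n^{q+6}/\epsilon^5)$ queries, and returns a set $S\in\cI$ such that
\[ \Phi(S)\geq\frac{f(O)+h(O)}{1+\kappa}+\frac{c(O)}{\kappa}-\epsilon\cdot\OPT\qquad\text{for every }O\in\cI. \]
\end{theorem}

\begin{proof}
We first count queries. In each call of \textsc{Local-Search}, every element of $N_0$ has marginal value at most $3M$. So no feasible set exceeds the value of $\emptyset$ by more than $3nM$, and the call makes at most $3nL$ moves. Each search for a move examines $O(n^q)$ sets. There are $L^4$ calls, which use $O(n^{q+1}L^5)$ queries in total. This dominates the cost of computing the vectors $\ell(z)$.

For the guarantee, let $y^t$ and $d^t$ be the vectors of outer round $t$. Apply Lemma \ref{lem: regret} with $D=1$, $G=(1+\kappa)M$ and comparison point $\one_O\in Y$. It gives
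\[ \frac1{L^2}\sum_{t=1}^{L^2}\ip{d^t}{\one_O-y^t}\geq-(1+\kappa)n\tau. \]
The returned set is at least as good as every local optimum found. Averaging Lemma \ref{lem: round} over $t$ therefore gives
\[ (1+\kappa)\Phi(S)\geq V(O)-(3+2\kappa)n\tau. \]
Divide by $1+\kappa$. The error is at most $3n\tau\leq\epsilon M\leq\epsilon\cdot\OPT$.
\end{proof}

The rounding of $d$ keeps the entries of $y$ on a rational grid of polynomial size. Thus, for fixed $\kappa$ and $q$ and rational inputs, all numbers have polynomial length and the algorithm runs in polynomial time.

\subsection{Approximation Ratios for Matroids}
\label{sec: ratios}

\begin{theorem}
\label{thm: matroids}
For every fixed $k\geq2$, there is a deterministic $(1/k-\epsilon)$-approximation for maximizing a DI function over the intersection of $k$ matroids, with $n^{O(1/\epsilon)}$ queries. For one matroid, there is a deterministic $(1/2-\epsilon)$-approximation with $O(n^8/\epsilon^5)$ queries.
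\end{theorem}

\begin{proof}
Apply Theorem \ref{thm: main} with $h=c=0$ and accuracy $\epsilon/2$, using the parameters of Lemma \ref{lem: exchange}. For $k\geq2$, take $p=\lceil1/\epsilon\rceil$. Then $1/(1+\kappa)=1/(k+1/p)\geq1/k-\epsilon/4$. For one matroid, take $\kappa=1$ and $q=2$.
\end{proof}

Although vertex coverage is monotone, it benefits from being split into a cut function and a linear function.

\begin{corollary}
\label{cor: cover}
Maximum vertex coverage over the intersection of two matroids has a deterministic $(3/4-\epsilon)$-approximation with $n^{O(1/\epsilon)}$ queries.
\end{corollary}

\begin{proof}
Let $f(S)$ be half the weight of the cut defined by $S$, and let $c_u$ be half the weighted degree of $u$. The coverage function is $\Phi=f+c$. Every cut edge is covered, so $f(O)\leq\Phi(O)/2$. Take $\kappa=1+1/p$ with $p=\lceil2/\epsilon\rceil$. For an optimal set $O$,
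\[ \frac{f(O)}{1+\kappa}+\frac{c(O)}{\kappa}\geq\frac1\kappa\Big(\Phi(O)-\frac{f(O)}2\Big)\geq\frac3{4\kappa}\OPT\geq\Big(\frac34-\frac\epsilon2\Big)\OPT. \]
Now apply Theorem \ref{thm: main} with accuracy $\epsilon/2$.
\end{proof}

\subsection{Two Limiting Examples}
\label{sec: examples}

\paragraph{The standard relaxation is too weak for two matroids.}
Pipage rounding for graph cuts starts from the relaxation that credits an edge $uv$ with the fraction $\min\{x_u+x_v,\,2-x_u-x_v\}$ of its weight. Let $N$ be the twelve edges of three disjoint $4$-cycles, and let $\cI$ be the family of matchings. Color one perfect matching of each cycle red and the other blue. The objective is the cut function of two copies of $K_6$, one on the red elements and one on the blue. In each copy, a pair from the same cycle has weight $4$ and every other pair has weight $1$.

The total weight is $48$, and the feasible point $x=\frac12\one_N$ has value $48$ in the relaxation. A matching uses at most one color in each cycle. Within one color, a set of $j$ elements that splits $s$ heavy pairs has value $j(6-j)+3s$. This is at most $8$, $14$ or $18$ when the set meets one, two or three cycles. Hence $\OPT=14+8=22$, and the gap is $11/24<1/2$. The multilinear extension has value $24$ at $x$, so it cannot be rounded without loss either.

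\paragraph{The key inequality needs more than symmetry.}
Let $N=\{0,1,2,3\}$ and $f(S)=\min\{|S|,4-|S|\}$, which is symmetric and submodular. Let $O=\{0\}$ with probability $4/9$, and otherwise let $O$ be a uniformly random pair from $\{1,2,3\}$. Set $y=z=\E\,\one_O=\frac1{27}(12,10,10,10)$.

The difference $H_O(T)-f(O)$ is zero for $T=\emptyset$ and $T=N$. For $T=\{0\}$, it is $1$ when $O=\{0\}$ and $-1$ otherwise, so its expectation is $-1/9$. On the other hand, $\E\ip{\ell}{\one_O-y}=0$ for every vector $\ell$. Thus Corollary \ref{cor: level} fails for this function, whatever vector is used in place of $\ell(z)$. This is an obstacle to our proof and not a hardness result.

\section{Matching Constraints}
\label{sec: matching}

We now verify that $b$-matchings in general graphs are local, so that Algorithm \ref{alg: main} applies unchanged. The argument follows \cite{FNSW11,LSV10}.

\begin{lemma}
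\label{lem: matching}
For every integer $p\geq1$, a $b$-matching constraint is $(1+1/p,\,6p)$-local.
\end{lemma}

\begin{proof}
Let $S$ be a local optimum of a submodular function $g$ for $q=6p$, and let $O\in\cI$. Define
\[ \alpha_u=g\big(u\mid S\cup(O\setminus S)_{<u}\big)\ \text{ for }u\in O\setminus S,\qquad
\alpha_v=g\big(v\mid(S\cap O)\cup(S\setminus O)_{<v}\big)\ \text{ for }v\in S\setminus O. \]
Then $\alpha(O\setminus S)=g(S\cup O)-g(S)$ and $\alpha(S\setminus O)=g(S)-g(S\cap O)$. For $v\in S\setminus O$, we have $\alpha_v\geq g(v\mid S-v)\geq0$. For $A\subseteq O\setminus S$ and $B\subseteq S\setminus O$, submodularity gives
\[ g((S\cup A)\setminus B)-g(S)\geq\alpha(A)-\alpha(B). \]

At each vertex, pair as many incident edges of $O\setminus S$ as possible with distinct incident edges of $S\setminus O$. For $A\subseteq O\setminus S$, let $\Gamma(A)$ be the set of partners of the edges in $A$. In $(S\cup A)\setminus\Gamma(A)$, the degree of each vertex is at most the larger of its degrees in $S$ and $O$, so this set is feasible. Since $|\Gamma(A)|\leq2|A|$, local optimality gives $\alpha(A)\leq\alpha(\Gamma(A))$ whenever $|A|\leq2p$.

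Each edge has at most two partners, so the pairing splits $S\triangle O$ into paths and cycles. In each component, list the $m$ elements of $O\setminus S$ in order and regard the list as cyclic. If $m<p$, make them one group. Otherwise, cut the list into $\lfloor m/p\rfloor$ arcs of length at most $2p$ and rotate the cuts uniformly at random.

An element of $S\setminus O$ belongs to $\Gamma(A)$ for at most two groups $A$. It belongs to two only if a cut falls between its partners, which has probability at most $1/p$. Summing over the groups and taking expectations gives $\alpha(O\setminus S)\leq(1+1/p)\,\alpha(S\setminus O)$, as required.
\end{proof}

\begin{theorem}
\label{thm: matching}
Under a $b$-matching constraint, there are deterministic algorithms with $n^{O(1/\epsilon)}$ queries that attain the ratio $1/2-\epsilon$ for DI functions and the ratio $3/4-\epsilon$ for vertex coverage.
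\end{theorem}

\begin{proof}
Repeat the proofs of Theorem \ref{thm: matroids} for $k=2$ and of Corollary \ref{cor: cover}, with Lemma \ref{lem: matching} in place of Lemma \ref{lem: exchange}.
\end{proof}

\section{Hardness under a Matroid Constraint}
\label{sec: hard}

This section shows that the ratios $1/2$ and $3/4$ for two matroids are tight. The reduction follows the long code framework of Khot et al.~\cite{KKMO07}, with a transversal matroid placed on each code.

A unique game is a bipartite graph $(U,V,E)$ with a permutation $\sigma_{tv}$ of $\{1,\ldots,R\}$ on each edge $tv$, where $t\in U$ and $v\in V$. A labeling of the vertices satisfies $tv$ if $\sigma_{tv}$ maps the label of $v$ to the label of $t$. The Unique Games Conjecture \cite{Khot02} states that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish games where a fraction $1-\gamma$ of the edges can be satisfied from games where at most a fraction $\gamma$ can. A proof was announced in a recent preprint \cite{OpenAI26}. We keep the statement as an explicit hypothesis.

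Give $\{0,1\}^R$ the uniform distribution. For a function $\xi$ on it, let $D_i\xi(\omega)=\xi(\omega)-\xi(\omega\oplus e_i)$ and $\Inf_i(\xi)=\|D_i\xi\|_2^2$. Let $\xi^*(\omega)$ be the maximum of $\xi$ within Hamming distance one of $\omega$. Fix a rational $\eta\in(0,1)$, and let $\cT$ be the noise operator that resamples each bit with probability $\eta$. It is self-adjoint and commutes with each $D_i$. We use two standard facts \cite{ODonnell14}:
\begin{itemize}
\item $\|\cT\xi\|_s\leq\|\xi\|_2$ for $s=1+(1-\eta)^{-2}>2$.
\item $\sum_i\Inf_i(\cT\xi)\leq4/\eta$ if $\xi$ takes values in $[0,1]$.
\end{itemize}
Call $\xi:\{0,1\}^R\to[0,1]$ \emph{admissible} if $\E[\xi\varphi]\leq\frac12\E[\varphi^*]$ for all $\varphi\geq0$. This property is preserved by averaging and by permuting coordinates.

\begin{lemma}
\label{lem: flat}
There is $\delta>0$, depending only on $\eta$, with the following property. If $\xi$ is admissible and $\Inf_i(\cT\xi)\leq\delta$ for all $i$, then $\E\max\{\cT\xi-\frac12,0\}\leq\eta$.
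\end{lemma}

\begin{proof}
Let $\psi=\max\{\cT\xi-\frac12,0\}$ and $\varphi=\cT\psi\geq0$. By admissibility,
\[ \E[\psi^2]=\E\big[\varphi\,(\xi-\tfrac12)\big]\leq\tfrac12\E[\varphi^*-\varphi]\leq\E\max_i|D_i\varphi|\leq\Big(\sum_i\|\cT D_i\psi\|_s^s\Big)^{1/s}. \]
Since $|D_i\psi|\leq|D_i\cT\xi|$ pointwise, the two facts above bound the last sum by
\[ \sum_i\Inf_i(\cT\xi)^{s/2}\leq4\delta^{s/2-1}/\eta. \]
For small enough $\delta$, we get $(\E\psi)^2\leq\E[\psi^2]\leq\eta^2$.
\end{proof}

\begin{theorem}
\label{thm: hard}
Assume the Unique Games Conjecture and let $\epsilon>0$. Under one transversal matroid constraint, it is NP-hard to approximate weighted MAX-CUT within $1/2+\epsilon$, and maximum vertex coverage within $3/4+\epsilon$.
\end{theorem}

\begin{proof}
Choose $\delta\leq1$ as in Lemma \ref{lem: flat}, and take a unique game with $\gamma=\eta^2\delta^2/32$.

\emph{The instance.} The ground set is $V\times\{0,1\}\times\{0,1\}^R\times\{0,1\}$, and the set of \emph{slots} is $V\times\{0,1\}\times\{0,1\}^R$. An element $(v,a,\omega,j)$ may use the slots $(v,a,\omega')$ with $\omega'$ at distance at most one from $\omega$. A set is independent if its elements can use distinct slots. This is a transversal matroid.

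The edge weights of the graph are the probabilities of the following experiment. Pick $t\in U$ with probability proportional to its degree, and pick a uniform string $\omega$. Independently for $a=0,1$, pick a uniform neighbor $v_a$ of $t$, a noisy copy $\omega^a$ of $\omega$ as in $\cT$, and a uniform bit $j_a$. Output the edge whose two endpoints are $(v_a,a,\omega^a\circ\sigma_{tv_a},j_a)$ for $a=0,1$. Here $(\omega\circ\sigma)_i=\omega_{\sigma(i)}$.

\emph{Completeness.} Suppose that a labeling $\Lambda$ satisfies a fraction $1-\gamma$ of the edges. Let $S=\{(v,a,\omega,j):\omega_{\Lambda(v)}=a\}$. Send each such element to the slot obtained by replacing bit $\Lambda(v)$ of $\omega$ by $j$. This map is injective, so $S$ is independent. With probability at least $1-2\gamma-2\eta$, both sampled edges of the game are satisfied and bit $\Lambda(t)$ is resampled in neither copy. Then exactly one endpoint is in $S$. So $S$ cuts, and covers, weight at least $1-4\eta$.

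\emph{Soundness.} Suppose that no labeling satisfies more than a fraction $\gamma$, and let $S$ be independent. Let $\xi_{v,a}(\omega)=\frac12|\{j:(v,a,\omega,j)\in S\}|$. For $\varphi\geq0$, charging each element to its slot gives $2\sum_\omega\xi_{v,a}(\omega)\varphi(\omega)\leq\sum_\omega\varphi^*(\omega)$. So $\xi_{v,a}$ is admissible. The same holds for $\bar\xi_{t,a}(\omega)=\E_v\,\xi_{v,a}(\omega\circ\sigma_{tv})$, where $v$ is a uniform neighbor of $t$.

Call $t$ \emph{influential} if $\Inf_i(\cT\bar\xi_{t,a})>\delta$ for some $i$ and $a$, and label $t$ by such an $i$. Give each $v$ the list of coordinates whose influence in $\cT\xi_{v,0}$ or $\cT\xi_{v,1}$ is at least $\delta/2$. The list has at most $16/(\eta\delta)$ members. If it is non-empty, label $v$ by a uniform member. Label all remaining vertices arbitrarily.

Influences are convex in the function and at most one here. So for an influential $t$ with label $i$, at least a fraction $\delta/2$ of the neighbors $v$ have $\sigma_{tv}^{-1}(i)$ in their lists. In expectation, the labeling satisfies a fraction at least $\Pr[t\text{ is influential}]\cdot\eta\delta^2/32$ of the edges. Hence $t$ is influential with probability at most $\eta$.

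Given $t$ and $\omega$, the two endpoints belong to $S$ independently, with probabilities $x_a=\cT\bar\xi_{t,a}(\omega)$. The edge is cut with probability $x_0+x_1-2x_0x_1$ and covered with probability $x_0+x_1-x_0x_1$. On $[0,\frac12]^2$ these are at most $1/2$ and $3/4$, and on $[0,1]^2$ both are $1$-Lipschitz in each variable. Apply Lemma \ref{lem: flat} to each $t$ that is not influential. It follows that $S$ cuts weight at most $1/2+3\eta$ and covers weight at most $3/4+3\eta$. Taking $\eta$ small enough completes the proof.
\end{proof}

\section{Conclusion}
\label{sec: conclusion}

For symmetric functions with diminishing interactions, priced local search attains the same ratio $1/(1+\kappa)$, up to $\epsilon$, as the standard local search analysis gives for monotone functions. Assuming the Unique Games Conjecture and $\mathrm{P}\neq\mathrm{NP}$, this determines the approximation thresholds over two matroids: $1/2$ for MAX-CUT on graphs and hypergraphs, and $3/4$ for vertex coverage.

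Two questions remain open. The first is whether $1/2$ is attainable over two matroids for every symmetric submodular function. The second is whether the query complexity, which is much larger than that of the greedy algorithms in \cite{WZSZ24}, can be made polynomial in both $n$ and $1/\epsilon$ for two matroids.

\end{document}
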